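# THE ATTAINABLE ACCURACY OF CONVEX MINIMIZATION UNDER QUANTIZATION ERROR AND UNKNOWN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function with a bounded initial level set is measured through a uniform quantizer, after the addition of i.i.d. noise with finite variance and unknown distribution. We give one polynomial-time method whose error, for every such function and every such noise, is bounded in terms of a one-dimensional Markov-type modulus of the function and a *dead zone* of the noise. No smoothness is required, and one form of the bound does not contain the dimension. On Hölder classes, with or without strong convexity, the error is optimal up to a constant factor and a polynomial change in the number of measurements. This optimality holds under the parameter restrictions of Theorem 2. The main restriction is that finely quantized strongly convex functions are covered only up to smoothness order three.

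*Keywords:* quantization, derivative-free optimization, convexity, dithering, Markov's inequality, minimax error

## 1 Introduction

A sensor of low precision can be used to locate a minimum with high precision. This was shown by Gerencsér and Vágó [7] for the following model. A function $L$ of $\theta\in\mathbb R^p$ is to be minimized. At time $k$ we choose $\theta_k$ and read

$$M_k=q(L(\theta_k)+e_k),\qquad q(x)=h\lfloor x/h+1/2\rfloor, \tag{1}$$

where $(e_k)$ is an i.i.d. sequence of unknown distribution. Their observation is that the mean response $\mu(y)=\mathrm E\,q(y+e_k)$ is strictly increasing when the noise has a density whose support covers a quantization cell. Then $\mu(L)$ and $L$ have the same minimizer. Under smoothness and stability conditions they obtain a convergence rate for Spall's SPSA method [17]. They also point out that too little noise is harmful, and ask how much noise is best.

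This leaves a basic question. For a given function and a given noise, possibly discrete, very weak or absent, how accurately can the minimum be found, and how does the answer depend on $p$? We study this question for convex functions.

Let $B_R$ be the closed Euclidean ball of radius $R$ about the origin. The class $\mathcal C(G,R)$ consists of the convex functions $L:\mathbb R^p\to\mathbb R$ that are $G$-Lipschitz on $B_{2R}$ and satisfy $\{L\le L(0)\}\subset B_R$. We write $\theta^*$ for a minimizer and $L^*=L(\theta^*)$. The *error* of a point $\theta$ is $L(\theta)-L^*$. The noise has an arbitrary mean and a finite standard deviation $\sigma\ge0$. Procedures may be adaptive and randomized, and may measure anywhere in $\mathbb R^p$.

The noise enters our results through one number. The function $\mu$ is nondecreasing and right-continuous, and $\mu(y+h)=\mu(y)+h$. For $0\le t\le h$,

$$\mu(y+t)-\mu(y)=h\,\mathrm P\{q(y+t+e_1)\ne q(y+e_1)\}. \tag{2}$$

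For an integer $N\ge2$ put $\Delta=h/(10N)$ and define the *dead zone*

$$w=w_N=\min\{t>0:\ \mu(y+t)-\mu(y)\ge\Delta\ \text{ for all }y\}. \tag{3}$$

The minimum exists by right-continuity. The average of $\mu(y+t)-\mu(y)$ over a period is $t$, so $\Delta\le w\le h$. Without noise $w=h$.

The function enters through its restrictions to segments. For $z,x\in B_{2R}$ let $\phi_{z,x}(t)=L(z+t(x-z))$, $0\le t\le1$. The *Markov modulus* of $L$ is

$$\Gamma(y,\ell)=\sup\{\phi_{z,x}'(1-):\ |x-z|\le\ell,\ \ \max\phi_{z,x}-\min\phi_{z,x}\le y\}.$$

It measures how steeply a nearly flat segment can end. The name refers to A. A. Markov's inequality [5]: a polynomial $P$ of degree at most $k$ on an interval of length $\ell$ satisfies

$$|P'|\le k^2(\max P-\min P)/\ell. \tag{4}$$

Theorem 1 implies that, for $N\ge\max\{2,p,GR/h,\sigma/h\}$, the error $40(w+\Gamma(20w,\infty))$ is reached with high probability using a number of measurements polynomial in $N$. For example, every polynomial of degree $k$ in $\mathcal C(G,R)$ can be minimized to within $O(k^2w)$, in any dimension. Theorem 2 gives matching upper and lower bounds on Hölder classes in two parameter ranges. For $\alpha$-strongly convex functions with third derivative bounded by $H$, and small $h$, the answer is $H^2w^2/\alpha^3$. This expression contains neither the dimension nor the condition number.

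Throughout, $m=1+p/\log N$, and $C$ denotes absolute constants.

## 2 The random simplex method

Earlier work differs mainly in what is assumed about the measurement error. One approach allows any bounded error. For Lipschitz convex functions, Singer and Vondrák [16], Belloni et al. [3], and Risteski and Li [15] studied which errors can be tolerated with polynomially many queries. In normalized units the threshold for accuracy $\varepsilon$ is $\max\{\varepsilon^2/\sqrt p,\varepsilon/p\}$, up to logarithms [15]. Smooth and strongly convex classes are treated in [12, 9]. In particular, for strongly convex functions of smoothness order above two and small $\varepsilon$, the admissible error carries a factor $\sqrt{(\log N)/p}$ [9, Theorem 1(c)]. This approach does not use the monotonicity of $q$.

A second approach uses only the order of function values, as in [8, 14]. It requires a strictly increasing response or exact comparisons. The smooth noisy comparisons of [6] have a link with positive slope at zero. In (1), by contrast, the response may be constant on whole intervals, so that small perturbations reveal nothing.

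Our method samples from level sets, an idea taken from [13, 4]. The new step is to sample a whole simplex with mutually attracting vertices. We then try the midpoint between one vertex and the centroid of the others, which is the contraction point of Nelder and Mead [11].

For a convex body $K$ and $0<s\le\infty$, let $\pi_{K,s}$ be the distribution on $K^{p+1}$ with density proportional to $e^{-U_s}$, where

$$U_s(x_0,\dots,x_p)=\frac1{2ps^2}\sum_{i<j}|x_i-x_j|^2 .$$

The inputs of the method are $p,h,G,R$ and an integer

$$N\ge\max\{2,\ p,\ GR/h,\ \sigma/h\}. \tag{5}$$

Put $\eta=\Delta N^{-a}$ and $r_0=\min\{R,\Delta/G\}$, so that $r_0\ge R/(10N^2)$. An *evaluation* at a point is the average of $N^b$ new measurements there. Here $a$ and $b$ are large absolute constants, fixed in Lemma 2. In particular $4\eta<\Delta$. Let $u_1,\dots,u_p$ be the coordinate vectors.

Starting from $z=0$, perform $10N^2$ rounds of the following steps.

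1. Evaluate at the $2p$ points $z\pm r_0u_i$, and let $Y$ be the largest result. Draw a threshold $\vartheta$ uniformly from $[Y+2\eta,\,Y+2\eta+\Delta]$. In this round a point *passes the test* if its evaluation is at most $\vartheta$.
2. For each $s\in\{R,R/2,R/4,\dots\}$ with $s\ge RN^{-5}$, generate $N^{30}$ simplices $(X_0,\dots,X_p)$. Use the random walk described in the proof of Lemma 2. It needs only the test, and simulates $\pi_{K,s}$ for a level set $K$ of $L$.
3. For each simplex put $Z=(X_1+\dots+X_p)/p$, and evaluate at the *candidates* $X_0$ and $(X_0+Z)/2$. Evaluate at $z$ as well. If the smallest result among the candidates is more than $2\eta$ below the result at $z$, move $z$ to that candidate.

The final $z$ is the estimate $\hat\theta$. We also define a refined estimate $\check\theta$. Perform steps 1 and 2 once more at $z=\hat\theta$, with $s=\infty$ only, and let $\check\theta$ be the average of the $N^{30}$ points $X_0$.

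## 3 The main result

**Theorem 1.** *Let $L\in\mathcal C(G,R)$, let the noise have any distribution with finite standard deviation $\sigma$, and assume (5). The method takes at most $N^C$ measurements, and with probability at least $1-1/N$,*

$$L(\hat\theta)-L^*\le40\min\Big\{wm,\ \ w+\inf_{0<\ell\le\infty}\Big[\Gamma(20w,\ell)+\frac{wR\sqrt m}{\ell}\Big]\Big\}. \tag{6}$$

The method does not know $w$, $\Gamma$ or the best $\ell$. Its number of real arithmetic operations is also polynomial in $N$.

The critical step is the following geometric lemma. Either the random simplex hardly feels the boundary of the level set, and then its vertex can shift toward $\theta^*$. Or it does feel the boundary, and then many chords end there steeply and must dip in the middle.

**Lemma 1.** *Let $K=\{L\le\lambda\}\subset B_{2R}$, with $D=\lambda-L^*>0$. Let $0<\epsilon\le1/2$, $s<\infty$ and $(X_0,\dots,X_p)\sim\pi_{K,s}$. Let $P_*$ be the probability that at least one of the two candidates has value at most $\lambda-\epsilon D$.*

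*(i) We always have $P_*\ge\exp(-3\epsilon p-21\epsilon^2R^2/s^2)$.*

*(ii) If $D>8\,\Gamma(4\epsilon D,4s\sqrt p)$, then*
$$P_*\ge\min\{1/(4p),\ \exp(-2-21\epsilon^2R^2/s^2)\}.$$

*Proof.* Write $X=X_0$. Almost surely $Z$ is interior to $K$. Given $Z=z$, the density of $X$ on $K$ is $f_z(x)\propto\exp(-|x-z|^2/(2s^2))$. Let $dS$ be surface measure on $\partial K$, and let $n(x)$ be the outer unit normal, which is unique almost everywhere. Define a positive measure on pairs $(z,x)\in K\times\partial K$ by

$$Q(dz,dx)=\mathrm P(Z\in dz)\,\langle n(x),x-z\rangle f_z(x)\,dS(x).$$

Let $I$ be its total mass. Let $I^*$ be the same integral with $\langle n,x-\theta^*\rangle$ in place of $\langle n,x-z\rangle$. The divergence theorem for the fields $(x-z)f_z$ and $(x-\theta^*)f_z$ gives

$$I=p-s^{-2}\,\mathrm E|X-Z|^2,\qquad I^*=p-s^{-2}\,\mathrm E\langle X-Z,X-\theta^*\rangle. \tag{7}$$

In particular $0\le I\le p\le I+16R^2/s^2$.

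Let $\bar X$ be the average of all $p+1$ vertices. The numbers $\mathrm E\langle X_i-\bar X,\bar X-\theta^*\rangle$ are equal by symmetry and sum to zero, so each vanishes. Since $X-\bar X=\frac p{p+1}(X-Z)$, we get

$$\mathrm E\langle X-Z,X-\theta^*\rangle=\frac p{p+1}\,\mathrm E|X-Z|^2 .$$

Substitution in (7) gives the key identity

$$I^*=\frac p{p+1}(I+1). \tag{8}$$

Its right-hand side does not depend on the position of $\theta^*$ in $K$.

*The vertex.* The map $Tx=x-\epsilon(x-\theta^*)$ sends $K$ into $\{L\le\lambda-\epsilon D\}$. Hence

$$P_*\ge(1-\epsilon)^p\,\mathrm E\,[f_Z(TX)/f_Z(X)].$$

Apply Jensen's inequality, together with $\log(1-\epsilon)\ge-\epsilon-\epsilon^2$ and $|X-\theta^*|\le3R$. By (7) and (8),

$$\log P_*\ \ge\ -p\epsilon-p\epsilon^2+\epsilon(p-I^*)-\frac{9\epsilon^2R^2}{2s^2}\ \ge\ -\epsilon(2I+1)-\frac{21\epsilon^2R^2}{s^2}.$$

This proves (i). It also proves (ii) when $I\le1$.

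*The midpoint.* Suppose $I>1$. At a boundary point $x$ with a unique normal, every subgradient $g$ of $L$ is a positive multiple of $n(x)$, and $\langle g,x-\theta^*\rangle\ge D$. One of these subgradients satisfies $\phi'_{z,x}(1-)=\langle g,x-z\rangle$. Therefore

$$0<\frac D{\phi'_{z,x}(1-)}\le\frac{\langle n,x-\theta^*\rangle}{\langle n,x-z\rangle},\qquad\text{so}\qquad\int\frac D{\phi'_{z,x}(1-)}\,dQ\le I^*\le2I .$$

Thus the pairs with $\phi'_{z,x}(1-)<D/8$ have $Q$-mass at most $I/4$.

The divergence theorem for $(x-z)|x-z|^2f_z$, followed by Jensen's inequality and (7), gives

$$\int|x-z|^2dQ=(p+2)\mathrm E|X-Z|^2-s^{-2}\mathrm E|X-Z|^4\le s^2(p-I)(I+2)\le3ps^2I .$$

Thus the pairs with $|x-z|>4s\sqrt p$ also have mass at most $I/4$. Call the remaining pairs *good*. Their mass is at least $I/2>1/2$.

For a good pair, the hypothesis of (ii) forces the oscillation of $\phi_{z,x}$ to exceed $4\epsilon D$. The function $\lambda-\phi_{z,x}$ is therefore nonnegative and concave with maximum above $4\epsilon D$. It follows that it is at least $\epsilon D$ on $[1/4,1/2]$. So the midpoint succeeds whenever $Z=z$ and $X=z+t(x-z)$, with $(z,x)$ good and $1/2\le t\le1$.

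In these coordinates the volume element is $t^{p-1}\langle n,x-z\rangle\,dt\,dS$, and $f_z(z+t(x-z))\ge f_z(x)$. Consequently

$$P_*\ge Q(\text{good})\int_{1/2}^1t^{p-1}dt\ge\frac1{4p}.\qquad\square$$

To simulate $\pi_{K,s}$ we use a standard consequence of the conductance bounds of Lovász and Simonovits [10]; see also [1].

**Sampling theorem.** *Let $V$ be convex and $\Lambda$-Lipschitz on a ball of radius $\varrho$ in $\mathbb R^d$. Consider the lazy Metropolis ball walk for the density proportional to $e^{-V}$ on this ball, started from the uniform distribution. With a step size determined by $d,\Lambda,\varrho$, it is within total variation distance $\delta$ of its target after a number of steps polynomial in $d$, $\Lambda\varrho$ and $\log(1/\delta)$.*

The walk uses $V$ only through the acceptance probabilities $\min\{1,e^{V(x)-V(x')}\}$.

**Lemma 2.** *The constants $a,b$ can be chosen so that a round takes at most $N^C$ measurements and has the following property. Condition on the past, and suppose $L(z)\le L(0)$. Put $y_1=\max_{i,\pm}L(z\pm r_0u_i)$. Step 1 determines a level $\lambda$; write $K=\{L\le\lambda\}$ and $D=\lambda-L^*$. Outside an event of probability at most $N^{-10}$:*

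*(i) every evaluation in the round is within $\eta$ of the corresponding value of $\mu(L)$;*

*(ii) $L(z)\le y_1\le\lambda\le L(z)+3w$;*

*(iii) if $K\subset B_{2R}$ and $D\ge w/(12N^4)$, then under a suitable coupling the simplices coincide with draws that, given $\lambda$, are independent with distributions $\pi_{K,s}$.*

*Proof.* A measurement has standard deviation at most $\sigma+h/2\le20N^2\Delta$. By Chebyshev's inequality, an evaluation violates (i) with conditional probability at most $400N^{4+2a-b}$. The number of evaluations will be polynomial in $N$ and independent of $b$. We choose $b$ last, and until then discard the event that (i) fails.

*The level.* By convexity and the Lipschitz condition, $L(z)\le y_1\le L(z)+w$. Also $|Y-\mu(y_1)|\le\eta$. Put $\mu^{-1}(t)=\sup\{y:\mu(y)\le t\}$, and define

$$\lambda=\mu^{-1}(\vartheta-\eta),\qquad\xi=\mu^{-1}(\vartheta+\eta)-\lambda .$$

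For every possible $\vartheta$, definition (3) gives

$$\mu(y_1)\le\vartheta-\eta<\vartheta+\eta\le\mu(y_1)+\Delta+4\eta<\mu(y_1+2w).$$

Hence $y_1\le\lambda\le\lambda+\xi\le y_1+2w$, which proves (ii).

Points with $L<\lambda$ pass the test, and points with $L>\lambda+\xi$ fail it. Integrating the increments of the monotone function $\mu^{-1}$ over $\vartheta$ gives $\mathrm E\xi\le(2\eta/\Delta)\,2w$. Thus $\xi\le wN^{-a/2}$, except with probability $4N^{-a/2}$. This is why the threshold is random: no regularity of $\mu$ is needed.

*The gauge.* Assume the hypotheses of (iii), and let
$$\gamma(x)=\inf\{t>0:x-z\in t(K-z)\}.$$
The body $K$ contains the points $z\pm r_0u_i$, hence the ball of radius $r_0/\sqrt p$ about $z$. By convexity,

$$\{L\le\lambda+\xi\}\subset\theta^*+(1+\xi/D)(K-\theta^*)\subset K+B_{3R\xi/D}\subset\{\gamma\le1+\zeta\},$$

where $\zeta=360N^{7-a/2}$. So the test is passed where $\gamma<1$ and failed where $\gamma>1+\zeta$. Along any ray from $z$, the distance to $\partial K$ lies between $r_0/\sqrt p$ and $3R$. Bisection along the ray therefore computes $\gamma$ with relative error $O(\zeta)$, using $O(a\log N)$ evaluations.

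*The walk.* Put $d=p(p+1)$ and $\mathbf z=(z,\dots,z)$. The ball of radius $3R\sqrt{p+1}$ about $\mathbf z$ contains $K^{p+1}$. On this ball define

$$V(x_0,\dots,x_p)=U_s(x_0,\dots,x_p)+N^{60}\big(\max_i\gamma(x_i)-1\big)_+ .$$

Conditioned on $K^{p+1}$, the distribution with density proportional to $e^{-V}$ is $\pi_{K,s}$. Since $U_s$ is nondecreasing along rays from $\mathbf z$, its mass outside $K^{p+1}$ is at most

$$d\int_1^\infty t^{d-1}e^{-N^{60}(t-1)}dt\le\frac d{N^{60}-d}.$$

The function $V$ is convex, and its Lipschitz constant times the radius is at most $N^C$. By the sampling theorem, a walk of $N^C$ steps ends within total variation distance $N^{-55}$ of $\pi_{K,s}$. These exponents do not depend on $a$. At most $N^{34}$ independent walks are needed in a round.

The method runs these walks with $\gamma$ computed by bisection. This changes $V$, and hence each acceptance probability, by at most $N^{C-a/2}$. Couple the exact and the computed walks by using the same random numbers. For a large enough constant $a$, they agree throughout the round except with probability $N^{-20}$. Choosing $b$ large now completes the proof. $\square$

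*Proof of Theorem 1.* Work outside the exceptional events of Lemma 2. Every move strictly decreases $\mu(L)$, hence $L$, so $L(z)\le L(0)$ throughout.

Suppose some candidate has value at most $L(z)-2w$. Its evaluation is at most $\mu(L(z))-2\Delta+\eta$, so a move is made. The selected point $x$ satisfies

$$\mu(L(x))\le\mu(L(z)-2w)+2\eta<\mu(L(z)-w).$$

The move therefore decreases $L$ by at least $w$.

By convexity,

$$L(0)-L^*\ge6w\quad\Longrightarrow\quad\{L\le L(0)+3w\}\subset\theta^*+\tfrac32(B_R-\theta^*)\subset B_{2R}. \tag{9}$$

Consider a round in which the error of $z$ exceeds the right-hand side of (6). Then so does $D$. In particular $D>40w$, and Lemma 2(iii) applies by (9). Put $\epsilon=5w/D\le1/8$. A success in the sense of Lemma 1 is a candidate with value at most $\lambda-5w\le L(z)-2w$. We claim that $P_*\ge N^{-24}$ for one of the scales $s$.

If $D>40wm$, this follows from Lemma 1(i) with $s=R$.

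Otherwise there is an $\ell$ with $D>40\,\Gamma(20w,\ell)$ and $D>40wR\sqrt m/\ell$. Take the largest $s\in\{R,R/2,\dots\}$ with $4s\sqrt p\le\ell$. If $s=R$, then $\epsilon R/s\le1/8$. If $s<R$, then
$$\epsilon R/s\le8\epsilon R\sqrt p/\ell\le\sqrt{p/m}.$$
In both cases $\epsilon R/s\le\sqrt{\log N}$. Since $D\le GR+3w\le13N^2w$, this also gives $s\ge RN^{-5}$, so the method uses this scale. Lemma 1(ii) proves the claim.

Such a round therefore decreases $L$ by at least $w$, except with probability $N^{-10}+e^{-N^6}$. The initial error is at most $GR\le10N^2w$. Hence (6) holds after $10N^2$ rounds, except with probability
$$10N^2(N^{-10}+e^{-N^6})\le1/(2N).\qquad\square$$

## 4 Optimality

Fix $\nu\ge1$, $\alpha\ge0$ and $H>0$, and put $k=\lceil\nu\rceil-1$. Let $\mathcal F$ consist of the $\alpha$-strongly convex functions in $\mathcal C(G,R)$ whose $k$-th derivative satisfies

$$\|\nabla^kL(x)-\nabla^kL(y)\|\le H|x-y|^{\nu-k}\qquad(x,y\in B_{2R})$$

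in operator norm. The case $\alpha=0$ is plain convexity. So that the constraints defining $\mathcal F$ leave room for perturbations, we assume

$$G\ge5\alpha R+H^{1/\nu}h^{1-1/\nu},\qquad\text{and}\qquad H\ge16\alpha R^{2-\nu}\ \text{ if }\nu\le2. \tag{10}$$

Two lengths determine the answer:

$$\rho=(w/H)^{1/\nu},\qquad r=\min\{R,\sqrt{w/\alpha}\},$$

with $r=R$ when $\alpha=0$. Over a distance $\rho$ the function is within $w$ of a polynomial. A segment on which it varies by $w$ has length $O(r)$. Define

$$A=\begin{cases}\min\Big\{\dfrac r\rho,\ \Big(\dfrac{R\sqrt m}\rho\Big)^{1/2},\ m\Big\}&\text{in Case I: }\ \rho\le r,\\[3mm](r/\rho)^{2\nu}&\text{in Case II: }\ \rho>r,\ \ 2<\nu\le3,\ \ \alpha R^2\ge18h .\end{cases}$$

**Theorem 2.** *Assume (10), and that Case I or Case II holds. There are constants $c_\nu,C_\nu>0$, depending only on $\nu$, such that the following holds for every noise distribution of finite variance.*

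*(a) Let $N\ge2$. For every procedure taking at most $N$ measurements, even one that knows the noise distribution, there is an $L\in\mathcal F$ on which its error is at least $c_\nu Aw$ with probability at least $2/5$.*

*(b) Assume (5), and in Case II also $N\ge\alpha^\nu h^{2-\nu}/H^2$. For every $L\in\mathcal F$, with probability at least $1-1/N$, the error of $\hat\theta$ in Case I, or of $\check\theta$ in Case II, is at most $C_\nu Aw$. At most $N^C$ measurements are taken.*

If $\nu\le2$ or $\alpha=0$, then under (10) Case I just means $w\le HR^\nu$. If $2<\nu\le3$ and $\alpha R^2\ge18h$, one of the two cases always holds. Some values of $Aw$ are listed below. Terms with $\alpha=0$ in a denominator are omitted.

| Smoothness | $Aw$ |
|---|---|
| $\nu=1$, Case I | $\min\{HR,\ H\sqrt{w/\alpha},\ (HRw)^{1/2}m^{1/4},\ wm\}$ |
| $\nu=2$, Case I | $\min\{R\sqrt{Hw},\ w\sqrt{H/\alpha},\ (HR^2w^3m)^{1/4},\ wm\}$ |
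| $\nu=3$, Case II | $H^2w^2/\alpha^3$ |

Without noise, $w=h$ for all $N$, and replacing $N$ by $\lfloor N^{1/C}\rfloor$ changes $A$ by at most a constant factor. In that situation $Ah$ is the exact order of the minimax error at confidence $2/3$, once $N$ exceeds a fixed polynomial in the quantities that bound it in (b).

For $\alpha=0$ the first row has the form of the adversarial threshold of [15], with $m$ in place of $p$. For $\alpha>0$ every row is bounded independently of $p$, in contrast with the adversarial bound of [9] quoted in Section 2.

*Proof of (b).* Consider a segment in $B_{2R}$ of length $t$ on which $L$ has oscillation at most $20w$. Then $t\le4R$ and $\alpha t^2/8\le20w$, so $t\le13r$.

On the final part of this segment, of length $\min\{t,\rho\}$, the function differs by at most $H\rho^\nu=w$ from its Taylor polynomial of degree $k$ at the endpoint. If $\nu>1$, inequality (4) bounds the terminal slope per unit length by $22k^2w/\min\{t,\rho\}$. If $\nu=1$, that slope is at most $H=w/\rho$. Hence

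$$\Gamma(20w,\ell)\le C_\nu w\big(1+\min\{\ell,r\}/\rho\big).$$

In Case I, apply (6) with $\ell=\infty$ and with $\ell=(R\rho\sqrt m)^{1/2}$. Since $A\ge1$, this proves the assertion.

In Case II the choice $\ell=\infty$ gives $L(\hat\theta)-L^*\le C_\nu w$. The level set $K$ of the extra round therefore has $D\le C_\nu w$. We check the hypotheses of Lemma 2(iii).

- If $L(0)-L^*\ge6w$, then $K\subset B_{2R}$ by (9). Otherwise $D\le9w$, and $K$ lies within distance $\sqrt{18w/\alpha}\le R$ of $\theta^*$.
- By strong convexity, $D\ge y_1-L(z)\ge\alpha r_0^2/2\ge w/(12N^4)$.

Let $X$ be uniform on $K$, and let $\bar x=\mathrm EX$. Since $L$ is constant on $\partial K$, the divergence theorem gives $\mathrm E\nabla L(X)=0$. Expand $\nabla L$ to first order about $\bar x$. The linear term has mean zero, and $K$ has diameter at most $\sqrt{8D/\alpha}$. Thus

$$|\nabla L(\bar x)|\le H(8D/\alpha)^{(\nu-1)/2},$$

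and

$$L(\bar x)-L^*\le\frac{|\nabla L(\bar x)|^2}{2\alpha}\le C_\nu\frac{H^2w^{\nu-1}}{\alpha^\nu}=C_\nu Aw .$$

By Chebyshev's inequality, the average of $N^{30}$ independent uniform points of $K$ is within $RN^{-12}$ of $\bar x$, except with probability $4N^{-6}$. Replacing $\bar x$ by $\check\theta$ therefore costs at most $GRN^{-12}\le hN^{-11}$. The extra condition on $N$, together with $w\ge h/(10N)$, gives $Aw\ge h/(100N^3)\ge hN^{-11}$. The total failure probability is at most $1/(2N)+N^{-10}+4N^{-6}\le1/N$. $\square$

*Proof of (a).* By (2) and the minimality in (3), there is a $y_0$ with the following property. With probability at least $9/10$, each of the $N$ maps $y\mapsto q(y+e_j)$, $j\le N$, is constant on $[y_0-w/4,\,y_0+w/4]$. Call this event $\Omega_0$.

Put $w_0=c_0w$, where $c_0\le1/40$ is small in terms of $\nu$. We use functions

$$L(\theta)=y_0+w_0f(\theta/\ell). \tag{11}$$

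On $\Omega_0$, the measurements do not distinguish between values of $f$ in $[-10,10]$.

We will use that, on $B_{2R}$, the function $\beta|\theta|^2$ has Lipschitz constant $4\beta R$. Its Hölder constant of order $\nu$ is at most $8\beta R^{2-\nu}$ if $\nu\le2$, and is zero if $\nu>2$. Note also that $w/\rho\le H^{1/\nu}h^{1-1/\nu}$.

*Step 1: two functions.* Let $g$ be smooth, with $0\le g\le1$, $g(0)=1$, and $g=0$ on $[1,\infty)$. Take

$$f_\pm(x)=|x|^2\pm\varepsilon x_1g(|x|^2),\qquad\varepsilon=c_1\min\{1,(r/\rho)^\nu\},\qquad\ell=\min\{R,\sqrt{w_0/\alpha}\}.$$

The derivatives of $x_1g(|x|^2)$ have operator norms bounded independently of $p$. Choose $c_1$ small in terms of $\nu$ and $c_0$, so that the perturbation has gradient and Hessian of norm at most 1. The resulting functions $L_\pm$ belong to $\mathcal F$, for the following reasons.

- They are strongly convex with constant $w_0/\ell^2\ge\alpha$, and $\{L_\pm\le L_\pm(0)\}\subset B_\ell$.
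- Since $\ell\ge\sqrt{c_0}\,r$, the perturbation contributes at most $C_\nu w_0\varepsilon/\ell^\nu\le H/2$ to the Hölder constant.
- The quadratic coefficient is $\max\{\alpha,w_0/R^2\}$. The second value can be the larger only in Case I, where $R\ge\rho$. By (10), the quadratic contributes at most $H/2$ to the Hölder constant, and the total Lipschitz constant is at most $\max\{5\alpha R,5w_0/R\}\le G$.

The functions $f_\pm$ agree outside the unit ball and are bounded by 2 in absolute value inside it. On $\Omega_0$, a procedure therefore gives the same output for both. We have $f_++f_-\ge0$, while a gradient step from the origin shows $\min f_\pm\le-\varepsilon^2/6$. The two errors thus add up to at least $w_0\varepsilon^2/3$. For one of the signs, the error is at least $w_0\varepsilon^2/6$ with probability at least $9/20$.

This settles Case II. It also settles Case I when $A$ is bounded by a constant depending on $\nu$.

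*Step 2: a hidden direction.* Hiding a direction by concentration on the sphere is the method of [16, 15]. Here there is no adversary to alter the answers, so the function itself must be exactly radial at typical points outside the dead zone.

Assume Case I, and put $J=c_2A$, with $c_2$ small in terms of $c_0$. By Step 1 we may assume $J\ge24$, which forces $m\ge2$ and $p\ge3$. Set

$$\delta=\max\Big\{\sqrt{\frac{12\log N}p},\ \frac1J\Big\},\qquad t=J\delta\ge1,\qquad\ell=J\rho,\qquad\omega=\frac{\alpha\ell^2}{w_0}.$$

Since $12(\log N)/p\le24/m$, the three terms in the definition of $A$ give, for small $c_2$,

$$J\delta^2\le\tfrac14,\qquad\omega\le1,\qquad4t\ell\le R. \tag{12}$$

We first work in $\mathbb R^3$. For a unit vector $v$ write $x_v=\langle v,x\rangle$ and $x_\perp=x-x_vv$. Define

$$\|x\|_\delta=\max\{\langle y,x\rangle:\ |y|\le1,\ |y_v|\le2\delta\},$$

$$\psi(x)=\max\Big\{\frac{|x_v-t|-t}\delta,\ \ J(\|x\|_\delta-1)\Big\}.$$

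We have $|x_\perp|\le\|x\|_\delta\le|x|$, and $\|x\|_\delta=|x|$ whenever $|x_v|\le2\delta|x|$. The function $\psi$ is convex and $J$-Lipschitz.

Let $F$ be the convolution of $\psi$ with a fixed smooth radial probability density, scaled to have support in the ball of radius $1/J$. Then $F$ is convex and $J$-Lipschitz, $\psi\le F\le\psi+1$, and $\|\nabla^jF\|\le C_jJ^j$ for $j\ge1$.

The function $F$ depends only on $(|x_\perp|,x_v)$, so the same formula defines a function on $\mathbb R^p$ for each unit $v\in\mathbb R^p$. It is smooth by Whitney's theorem that a smooth function even in one variable is a smooth function of that variable's square [18]. Every line of $\mathbb R^p$ lies in a three-dimensional subspace containing $v$. Hence convexity and the bounds on derivatives along lines carry over. Polarization then gives the operator norm bounds, with constants independent of $p$.

Put $f_v=F+\omega|x|^2/2$, and define $L_v$ by (11):

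$$L_v(\theta)=y_0+w_0F(\theta/\ell)+\alpha|\theta|^2/2 .$$

The middle term has $j$-th derivative at most $C_jw_0\rho^{-j}$ for $j\ge1$. By interpolation, its Hölder constant is at most $C_\nu w_0\rho^{-\nu}\le H/2$. Its Lipschitz constant is at most $w/\rho$.

If $f_v(x)\le f_v(0)$, then $\psi(x)\le1$. This gives $|x_v|\le3t$ and $|x_\perp|\le2$, hence $|x|\le4t$. By (10) and (12), we conclude that $L_v\in\mathcal F$.

Since $\|tv\|_\delta=2J\delta^2\le1/2$ and $t^2\le J/4$,

$$\min f_v\le f_v(tv)\le-J/2+1+J/8=1-3J/8. \tag{13}$$

Call $x$ *blind* if $|x_v|\le\delta|x|$. There are two kinds of blind points.

- Suppose $|x|<1+5/J$. Then $-2\le\psi(x)\le5$, so $-2\le f_v(x)\le8$.
- Suppose $|x|\ge1+5/J$. Every $x'$ within distance $1/J$ of $x$ has $|x'|\ge1+4/J$ and $|x'_v|\le2\delta|x'|$. At $x'$ the first entry of $\psi$ is at most $2|x'|\le J(|x'|-1)$, so $\psi(x')=J(|x'|-1)$. Thus $f_v(x)=f_0(|x|)$, where $f_0\ge0$ does not depend on $v$.

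By (13) and $J\ge24$, every $\theta$ with $\theta/\ell$ blind has error at least $w_0J/4$.

Fix the random numbers of the procedure and a noise sequence in $\Omega_0$. Run the procedure on the reference function (11) in which $f=f_0(|x|)$ for $|x|\ge1+5/J$ and $f=0$ elsewhere. This run does not depend on $v$.

For uniform $v$, a fixed point fails to be blind with probability at most $2e^{-p\delta^2/2}\le2N^{-6}$ [2, Lemma 2.2]. With probability at least $9/10$, therefore, all $N$ queries and the output of the reference run, divided by $\ell$, are blind. In that event the run on $L_v$ equals the reference run, by induction on the queries. Averaging over $v$, some $L_v$ produces error at least $w_0J/4$ with probability at least $4/5$. $\square$

## 5 Tuning the noise

Within the scope of Theorem 2, the influence of the noise reduces to the behaviour of $w_N$. Let $\mathsf P$ be the distribution of $e_1$ modulo $h$, on the circle $\mathbb R/h\mathbb Z$.

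**Proposition 1.** *(a) As $N\to\infty$, $w_N$ decreases to the length $w_\infty$ of the longest open arc of $\mathsf P$-measure zero.*

*(b) Let the noise be Gaussian with $\sigma=\tau h/\sqrt{8\log N}$, $\tau>0$. Then $w_N\le\sigma N^{-1+1/\tau^2}$. For fixed $\tau<1$, we have $w_N\to(1-\tau)h$ as $N\to\infty$.*

*Proof.* By (2), $w_N$ is the least $t$ such that all half-open arcs of length $t$ have mass at least $1/(10N)$.

(a) Clearly $w_N$ is nonincreasing and $w_N\ge w_\infty$. Let $w_\infty<t\le h$. There is a finite family of open arcs of length $(t+w_\infty)/2$ such that every arc of length $t$ contains one of them. Each has positive mass, so $w_N\le t$ for large $N$.

(b) Let $0<t'\le t/2$. Every arc of length $t\le h$ contains an arc of length $t'$ lying within distance $(h-t)/2+t'$ of the mean. Its mass is therefore at least

$$\frac{t'}{\sigma\sqrt{2\pi}}\,N^{-(1-t/h+2t'/h)^2/\tau^2}.$$

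Taking $t'=t/2$ proves the first assertion. Now let $\tau<1$. Taking a fixed $t>(1-\tau)h$ and a small fixed $t'$ gives $\limsup w_N\le(1-\tau)h$.

Conversely, the arc of length $t$ opposite the mean has mass at most $2N^{-(1-t/h)^2/\tau^2}$. For fixed $t<(1-\tau)h$ this is $o(1/N)$. $\square$

Part (a) gives the exact form of the support condition in [7]. If $\mathsf P$ has full support, Theorem 1 drives the error to zero uniformly on $\mathcal C(G,R)$, and no density is needed. If it does not, Theorem 2(a) keeps the worst-case error bounded away from zero, for instance on each class satisfying (10) with $\alpha=0$ and $h\le HR^\nu$.

Part (b) locates the intensity at which Gaussian noise begins to help. Below $h/\sqrt{8\log N}$ by a fixed factor, the dead zone remains a fixed fraction of $h$, and the bounds of Theorem 2 have the same order as without noise. Above this value by a fixed factor, the dead zone is polynomially small in $N$. Because the critical intensity depends on $N$ only through $\log N$, the polynomial gap between the budgets in Theorem 2(a) and (b) changes it only by a constant factor.

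## 6 Conclusion

One method minimizes every convex function with a bounded initial level set from quantized measurements, under every i.i.d. noise of finite variance. Its error is controlled by the dead zone of the noise and the Markov modulus of the function. On the Hölder classes of Theorem 2 this error is optimal, up to constants and a polynomial change of the budget, even among procedures that know the noise distribution.

The polynomial exponents in our proofs are large, so the results determine the attainable accuracy but not the least cost of attaining it. For strongly convex functions with $\nu>3$ and $\rho>r$, Theorem 1 gives error $O_\nu(w)$, and the sharp order remains open.
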